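# Optimal Class-by-Class Pruning for the 0-1 Multiple-choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many items a class of the 0-1 Multiple-Choice Knapsack Problem (0-1 MCKP) must keep when it is pruned knowing only its own items, the capacity and the number $m\ge2$ of classes. To preserve the optimum within a factor $1+\epsilon$, where $0<\epsilon\le1$, it is necessary and sufficient to keep $\Theta(1/\epsilon+\log m/\sqrt\epsilon)$ items per class, with or without randomization. The usual geometric rounding keeps $O(\epsilon^{-1}\log(m/\epsilon))$. If the classes are also told the optimum within a factor 3, the answer is $\Theta(1/\epsilon)$. With $r$ items per class and no such estimate, the best deterministic ratio is within a factor 4 of $m^{1/(2r)}$. For a single item this is $\Theta(\sqrt m)$, whereas the best randomized ratio, in expectation, is $\Theta(\log m/\log\log m)$.

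**Keywords:** Approximation Algorithm, Pruning, Composable Core-set, 0-1 Multiple-choice Knapsack.

## 1 Introduction

An instance of the 0-1 MCKP consists of a capacity $c$ and $n$ items divided into disjoint classes $N_1,\dots,N_m$. An item $o$ has a positive weight $w(o)$ and a positive profit $p(o)$. The problem is

$$\text{maximize } \sum_{o\in A}p(o)\quad\text{subject to}\quad \sum_{o\in A}w(o)\le c,\qquad |A\cap N_i|\le1,\quad i=1,\dots,m.$$

We write $P^*$ for the optimal profit.

Lawler [8] gave an approximation scheme with running time $O(n\log n+nm/\epsilon)$. Bansal and Venkaiah [1] removed the first term. They use the linear time algorithms of Dyer [5] and Zemel [15] for the continuous relaxation to find a number $P_0$ with $P_0\le P^*\le3P_0$. Recently Bringmann, Fischer and Nakos [2], building on Chan [3], obtained time $O(n\log n+m\epsilon^{-2}\log^4(n/\epsilon))$ for the minimum-cost variant.

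Section 2.3 of [1] proposes a shortcut for instances with $c\le\sum_i\min_{o\in N_i}w(o)$. Each class keeps only its item of highest profit density, and the resulting ordinary knapsack instance is claimed to determine $P^*$ within a factor 2. This claim is false, although the approximation scheme of [1] does not depend on it. Take $c=M^2$, take $M$ classes with the (weight, profit) pairs $(1,2)$ and $(M,M)$, and add a class with the single item $(M^2,1)$. The densest items have total profit $2M+1$, while $P^*\ge M^2$.

The shortcut nevertheless raises a natural question. Could another choice of one item per class work? More generally, how many items must a class keep if it cannot see the other classes?

Deleting dominated items [14] gives no bound on this number. The reductions of Pisinger [12] and Pawlewicz [11] start from a solution computed from all the classes. The best earlier bound known to us is $O(\epsilon^{-1}\log(m/\epsilon))$ for ratio $1+\epsilon$. It follows from geometric rounding of the profits, as in approximate Pareto sets [10] and in [3]. We know of no earlier lower bound.

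We prove the following for $m\ge2$ and $0<\epsilon\le1$.

1. Ratio $1+\epsilon$ takes $\Theta(1/\epsilon+\log m/\sqrt\epsilon)$ items per class. If the estimate $P_0$ of [1] is announced to the classes, it takes $\Theta(1/\epsilon)$. Randomization changes neither answer.
2. For a fixed ratio $\rho>1$, deterministic pruning takes $\ln m/(2\operatorname{arccosh}\rho)\pm O_\rho(\log\log m)$ items per class as $m\to\infty$.
3. With $r$ items per class the best deterministic ratio is within a factor 4 of $m^{1/(2r)}$. When $T=(\ln m)/r\ge3$, the best randomized ratio is $\Theta(T/\log T)$.

These results concern the number of items kept. We do not claim a faster approximation scheme, and we have not optimized the constants, some of which are large.

Several ingredients are classical. The separate treatment of small and large items is due to Ibarra and Kim [6]. Convex combinations of a few points are used to approximate a trade-off curve in [4], and the rate $1/\sqrt\epsilon$ is familiar from the approximation of convex curves [13]. Magnanti and Stratila [9] approximate a nonnegative, nondecreasing concave function on $[l,u]$ with $O(1+\epsilon^{-1}\log(u/l))$ linear pieces. They show that the square root needs $\Omega(\epsilon^{-1/2}\log(u/l))$ pieces, and our main lower bound uses the same curve.

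Convex approximation preserves only the continuous relaxation, whose rounding can lose a whole item. Our main new step handles the items for which this loss is too large. We show that, apart from a small exceptional set, either short chords suffice or one class can release enough capacity for many others to move to better items.

The next subsection fixes the terminology. Section 2 builds the pruning rules one part at a time. Section 3 assembles the main rule, proves the lower bounds and states the theorems. Section 4 concludes.

### 1.1 Terminology for Pruning Rules

We delete the items heavier than $c$ and scale so that $c=1$. Then $p(o)\le P^*$ for every item. Each class also has a *null item* $0$ of weight and profit zero, which is always available and is never counted. A *selection* is a set $A$ of items from distinct classes, with totals $w(A)$ and $p(A)$.

A *pruning rule of size $r$* receives $m$, an index $i$ and the class $N_i$, and keeps at most $r$ items of $N_i$. Let $V$ be the optimal profit when only kept items may be used. The rule has *ratio* $\rho$ if $V\ge P^*/\rho$ on every instance with $m$ classes.

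A *randomized* rule is a probability distribution over rules of size $r$, so the classes may share their coins. It has ratio $\rho$ if $\mathbb E V\ge P^*/\rho$ on every instance. An *informed* rule also receives a number $P_0$, the same for all classes, and must attain its ratio whenever $P_0\le P^*\le3P_0$. Rules are not informed unless we say so.

We allow real data and empty classes. The lower bounds also hold for integer data and nonempty classes: give each empty class one item of negligible profit, approximate the data by rationals, scale, and pass to the limit.

## 2 Small Pruning Rules for the 0-1 MCKP

Let $X$ be a subset of a class, and let $\tau\ge0$ be at most the largest profit in $X$. We write $a_X(\tau)$ for a lightest item of $X\cup\{0\}$ with profit at least $\tau$, and omit $X$ when it is the whole class.

### 2.1 Rounding a Continuous Solution

An item $o$ is *covered with deficit $\delta$ and span $\gamma$* if its class has kept or null items $a,b$ such that, for some $t\in[0,1]$,

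$$(1-t)w(a)+tw(b)\le w(o),\qquad (1-t)p(a)+tp(b)\ge p(o)-\delta,\qquad |p(a)-p(b)|\le\gamma.$$

For example, if $a_X(\tau)$ is kept, then each $o\in X$ with $p(o)\ge\tau$ is covered with deficit $p(o)-\tau$ and span 0.

A *replacement* for a selection $A$ is a selection of kept items, taken from the classes used by $A$, whose weight is at most $w(A)$. Disjoint parts of a selection can be replaced independently.

**Lemma 2.1.1** *If every item $o$ of a selection $A$ is covered with deficit $\delta(o)$ and span $\gamma$, then $A$ has a replacement of profit at least $p(A)-\sum_{o\in A}\delta(o)-\gamma$.*

**Proof:** This is the standard rounding of the continuous relaxation. Regard the numbers $t$, one for each item of $A$, as variables in $[0,1]$. Maximize the total interpolated profit subject to the total interpolated weight being at most $w(A)$. The optimum is at least $p(A)-\sum\delta(o)$, and an optimal vertex has at most one fractional variable. In that class take the lighter of the two items. The weight does not increase, and the profit falls by at most $\gamma$. ∎

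### 2.2 Thinning the Upper Hull

**Lemma 2.2.1** *Let $\theta,w_0>0$ and $\Lambda\ge0$. Let $X$ be a finite set of points with positive profits and with weights in $[w_0,e^\Lambda w_0]$. There is a set $S\subseteq X$ with*

$$|S|\le\frac{\Lambda}{2\theta}+\frac{\max\{0,\ln(1/\theta)\}}{\theta}+4$$

*such that, for every $o\in X$, some convex combination of two points of $S\cup\{(0,0)\}$ has weight at most $w(o)$ and profit at least $p(o)/\cosh\theta$.*

**Proof:** Put $\rho=\cosh\theta$ and $\sigma=\sinh\theta$. Let $F$ be the least nondecreasing concave function on $[0,\infty)$ whose graph lies on or above $X\cup\{(0,0)\}$. Its vertices are $z_0=(0,0)$ and $z_1,\dots,z_M\in X$. They have increasing weights $\xi_0<\dots<\xi_M$ and increasing profits, and $F$ is constant after $\xi_M$.

Call the chord $(i,j)$ *good* if $F\le\rho G$ on $[\xi_i,\xi_j]$, where $G$ is the line through $z_i$ and $z_j$. Every chord $(i,i+1)$ is good. Set $i_0=0$, let $i_{k+1}$ be the largest $j$ for which $(i_k,j)$ is good, and stop when $i_\kappa=M$. The set $S=\{z_{i_1},\dots,z_{i_\kappa}\}$ has the required covering property. It remains to bound $\kappa$, and we may assume $\kappa\ge4$.

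For $0\le k\le\kappa-2$ the chord $(i_k,i_{k+1}+1)$ is not good. Let $G$ be its line. The concave function $F-\rho G$ is nonpositive at both ends of the chord and positive somewhere between them. Hence it attains its global maximum $\mu>0$ at the weight $x_k$ of a vertex, where

$$\xi_{i_k+1}\le x_k\le\xi_{i_{k+1}}.$$

The line $\ell_k=\rho G+\mu$ lies on or above $F$ and touches it at $x_k$. Thus $\ell_k(w)=\lambda_k(w+y_k)$ with $\lambda_k>0$ and $y_k\ge0$. The concave function $\rho F-\ell_k$ is positive at $x_k$ and equals $-\mu$ at both ends of the chord. It is therefore negative for $w\le\xi_{i_k}$ and for $w\ge\xi_{i_{k+1}+1}$.

Let $k\le\kappa-3$, and write $x,y,x',y'$ for $x_k,y_k,x_{k+1},y_{k+1}$. Since $x\le\xi_{i_{k+1}}$ and $x'\ge\xi_{i_{k+1}+1}$, we get

$$\ell_{k+1}(x)>\rho F(x)=\rho\,\ell_k(x),\qquad \ell_k(x')>\rho F(x')=\rho\,\ell_{k+1}(x').$$

Multiplying gives $(x+y')(x'+y)>\rho^2(x+y)(x'+y')$, that is,

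$$(x'-x)(y'-y)>\sigma^2(x+y)(x'+y').\tag{1}$$

As $x'>x$, it follows that $y'>y$. The left side of (1) is at most $x'y'$, so $y'>\sigma^2x$ and $x'>\sigma^2y$. Taking $k=0$ and $k=\kappa-3$ respectively, we obtain

$$x_1y_1>\sigma^2w_0^2,\qquad x_{\kappa-3}\,y_{\kappa-3}<e^{2\Lambda}w_0^2/\sigma^2.\tag{2}$$

For $k\ge1$ we have $y>0$. Put $\alpha=\frac12\ln(x'/x)$ and $\beta=\frac12\ln(y'/y)$. The left side of (1) equals $4\sqrt{xyx'y'}\sinh\alpha\sinh\beta$, and the right side is at least $4\sigma^2\sqrt{xyx'y'}$. Hence

$$\sinh^2\theta<\sinh\alpha\sinh\beta\le\sinh^2\tfrac{\alpha+\beta}2,$$

which gives $x'y'>e^{4\theta}xy$. Together with (2) this yields $e^{4\theta(\kappa-4)}\le e^{2\Lambda}/\sigma^4$. The bound follows since $\sigma\ge\theta$. ∎

We shall use the inequality $1-1/\cosh\theta\le\theta^2/2$.

### 2.3 Exchanging Capacity between Classes

The chords of Lemma 2.2.1 may have a large span. We now give a construction in which all spans are small.

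Fix integers $B\ge1$ and $C\ge16$, a step $\Delta>0$ and a number $w_0\in(0,1]$. Consider a class whose largest profit is at least $2B\Delta$. Define

$$a_k=a(k\Delta),\qquad W_k=w(a_k)\qquad(0\le k\le2B),$$

$$\omega_k=W_{k+1}-W_k,\qquad v_k=\max_{k\le j<2B}2^{k-j}\omega_j\qquad(0\le k<2B).$$

Then $W_0=0$ and $0\le\omega_k\le v_k\le1$. The number $v_k$ bounds the cost of moving up from $a_k$:

$$W_{k+g+1}-W_k\le2^{g+1}v_k\qquad(g\ge0,\ k+g<2B).\tag{3}$$

For $0\le k<B$, *bucket $k$* consists of the items with

$$k\Delta\le p(o)<(k+1)\Delta\quad\text{and}\quad w_0\le w(o)<W_{k+1}.$$

These items have weight at least $W_k$. If an item with $w(o)\ge w_0$ and $p(o)<B\Delta$ lies in no bucket, then some $a_{k+1}$ is at least as profitable and no heavier.

A *reach* of a nonempty bucket $k$ is an integer $h$ with $1\le h\le k$ and

$$\omega_{k-h}\ge2^{h/C-1}v_k.\tag{4}$$

The bucket is *exceptional* if it has no reach. Otherwise we fix one reach $h$, and call the bucket *near* if $h<C^2$ and *far* if $h\ge C^2$.

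**Lemma 2.3.1** *There are at most $1+B/C+\log_2(B/w_0)$ exceptional buckets.*

**Proof:** Put $u_k=2^{k/C}v_k$. Let bucket $k$ be exceptional and let $l<k$. We claim that $u_l\le u_k/2$. Choose $j\ge l$ with $v_l=2^{l-j}\omega_j$. If $j\ge k$, then $v_l\le2^{l-k}v_k\le v_k/2$, and the claim follows. If $j<k$, then $k-j$ is not a reach, so

$$u_l\le2^{j/C}\omega_j<2^{j/C}\,2^{(k-j)/C-1}v_k=u_k/2.$$

Thus $u_k$ at least doubles from one exceptional bucket to the next.

Since bucket $k$ is nonempty, $\omega_0+\dots+\omega_k=W_{k+1}>w_0$. So $\omega_l\ge w_0/B$ for some $l\le k$, and $u_k\ge u_l\ge w_0/B$. Also $u_k\le2^{B/C}$. The bound follows. ∎

**Lemma 2.3.2** *The class can keep $O(BC^5+C^6\log(2B/w_0))$ items, including all the $a_k$, with the following property. Every item with $w(o)\ge w_0$ and $p(o)<B\Delta$ either lies in a far bucket or is covered with deficit $\Delta/C^6$ and span $C^2\Delta$.*

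**Proof:** Keep $a_1,\dots,a_{2B}$. This covers the items in question that lie in no bucket.

For an exceptional bucket $k$, keep $a(k\Delta+l\Delta/C^6)$ for $0\le l<C^6$. This covers the bucket with deficit $\Delta/C^6$ and span 0. By Lemma 2.3.1 the number of these items is within the stated bound.

Now let bucket $k$ be near, with reach $h$. It is nonempty, so $\omega_k>0$, and (4) gives $\omega_{k-h}\ge\omega_k/2>0$. In particular $p(a_{k-h})<(k-h+1)\Delta\le k\Delta$, since otherwise $\omega_{k-h}$ would be zero.

Translate the plane so that $a_{k-h}$ becomes the origin. The profits in the bucket now lie in $(0,C^2\Delta]$. With $D=W_k-W_{k-h}\ge\omega_k/2$, the weights lie in $[D,D+\omega_k]\subseteq[D,3D]$. Apply Lemma 2.2.1 with $\Lambda=\ln3$ and $\theta=C^{-4}$, and keep the resulting $O(C^4\log C)=O(C^5)$ items. Together with $a_{k-h}$ they cover the bucket with span $C^2\Delta$ and deficit at most $\theta^2C^2\Delta=\Delta/C^6$. There are at most $B$ near buckets. ∎

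Nothing further is kept for the far buckets. Their items are replaced in batches.

**Lemma 2.3.3** *Let $A$ be a selection of $2C+1$ items whose classes were treated as above with the same $B$, $C$ and $\Delta$. If every item of $A$ lies in a far bucket of its class, then $A$ has a replacement of profit at least $p(A)$.*

**Proof:** Choose the item of $A$ whose bucket has the largest value $v_k$. Call this value $v$, and let $k$ and $h$ be the index and reach of that bucket. Put $g=\lfloor h/(2C)\rfloor+1$. Then $2Cg\ge h+1$ and $g\le B$.

Replace the chosen item by $a_{k-h}$ of its class. This loses less than $(h+1)\Delta$ in profit. By (4) it frees weight at least $2^{h/C-1}v$.

Replace each of the other $2C$ items, lying in bucket $l$ of its own class say, by $a_{l+g+1}$ of that class. This item exists because $l+g+1\le2B$. Each change gains more than $g\Delta$, so the total profit does not fall. By (3), the added weight is at most

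$$2C\cdot2^{g+1}v\le8C\cdot2^{h/(2C)}v\le2^{h/C-1}v.$$

The last step uses $2^{h/(2C)}\ge2^{C/2}\ge16C$, which holds for $h\ge C^2$ and $C\ge16$. ∎

### 2.4 Combining the Scales of Profit

Let $\epsilon=2^{-J}$ with an integer $J\ge80$, so that $J^{12}\le2^J$. For a nonempty class, let $Q$ be the integer power of two such that its largest profit lies in $[Q,2Q)$. Then $Q\le P^*$. An item of the class is *large* if $p(o)\ge\epsilon Q$.

**Lemma 2.4.1** *Let $w_0\in(0,1]$. Each class can, on its own, keep $O(1/\epsilon+\ln(1/w_0)/\sqrt\epsilon)$ items so that every selection $A$ of large items, each of weight at least $w_0$, has a replacement of profit at least $(1-\epsilon)p(A)-O(\epsilon)P^*$.*

**Proof:** A large item has *level* $j\in\{0,\dots,J\}$ if $2^{-j}Q\le p(o)<2^{1-j}Q$.

For the levels $j\le3$, keep $a(\tau)$ for all positive multiples $\tau$ of $\epsilon Q/8$ up to the largest profit. These are at most $16/\epsilon$ items. They cover each item $o$ of these levels with deficit $\epsilon p(o)$ and span 0.

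For each level $4\le j\le J$, apply Lemma 2.3.2 with

$$C=j^2,\qquad \Delta=\epsilon C^6\,2^{-j}Q,\qquad B=\left\lceil\frac2{\epsilon C^6}\right\rceil.$$

Since $\epsilon C^6\le1$, we have $2^{1-j}Q\le B\Delta\le3\cdot2^{-j}Q$. So $2B\Delta\le Q$, as required, and all items of level $j$ have profit below $B\Delta$. The number of items kept is

$$\sum_{j=4}^J O\!\left(\frac1{\epsilon j^2}+j^{12}\log\frac1{\epsilon w_0}\right)=O\!\left(\frac1\epsilon+J^{14}+J^{13}\ln\frac1{w_0}\right).$$

This is within the stated bound, because $J^{14}=O(2^{J/2})$.

Call an item of $A$ *far* if it has level $j\ge4$ and lies in a far bucket of the construction for level $j$. Every other item $o$ of level $j\ge4$ is covered with deficit $\Delta/C^6=\epsilon2^{-j}Q\le\epsilon p(o)$ and span $C^2\Delta=j^{16}2^{-j}\epsilon Q=O(\epsilon)P^*$. We replace all items that are not far by one application of Lemma 2.1.1.

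Group the far items by the pair $(Q,j)$, which determines $B$, $C$ and $\Delta$. In each group form as many batches of $2C+1$ items as possible, and replace them without loss by Lemma 2.3.3. At most $2C$ items of the group remain. Replace each by the item $a_k$ for its bucket $k$, at a loss of less than $\Delta$. Since $Q$ ranges over powers of two not exceeding $P^*$, these losses total at most

$$\sum_Q\sum_{j\ge4}2j^{14}2^{-j}\epsilon Q=O(\epsilon)P^*.\qquad∎$$

### 2.5 Further Observations

For a fixed ratio the exchange step is unnecessary, and Lemma 2.2.1 determines the leading term.

**Lemma 2.5.1** *Fix $\rho=\cosh\theta$ with $\theta>0$. As $m\to\infty$, there is a deterministic rule of ratio $\rho$ and size $\ln m/(2\theta)+O_\rho(\log\log m)$.*

**Proof:** Put $\eta=1/\ln m$. For large $m$, define $\rho'=\cosh\theta'$ by $1/\rho'=1/\rho+2\eta$. Then $\theta'=\theta-O_\rho(\eta)$.

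In class $i$, let $X$ be the set of items of weight below $1/m$. Let $q_i$ be the largest profit in $X\cup\{0\}$, and let $p_{\max}$ be the largest profit in the class. Any selection of items of weight below $1/m$ is feasible, so $\sum_iq_i\le P^*$.

Keep $a_X(\eta q_i\rho'^k)$ and $a(\eta p_{\max}\rho'^k)$ for all integers $k\ge0$ for which they are defined. These are $O_\rho(\log\log m)$ items. Also apply Lemma 2.2.1, with $\theta'$ and $\Lambda=\ln m$, to the items outside $X$ of profit below $\eta p_{\max}$. This adds at most $\ln m/(2\theta)+O_\rho(1)$ items.

Every item $o$ of class $i$ is now covered with deficit $(1-1/\rho')p(o)+\eta q_i$ and span $\eta P^*$. Lemma 2.1.1 gives $V\ge P^*/\rho'-2\eta P^*=P^*/\rho$. ∎

When very few items may be kept, we use a corrected density. Put $\bar w(o)=\max\{w(o),1/m\}$ and $d(o)=p(o)/\bar w(o)$.

**Lemma 2.5.2** *Let $\alpha,\beta\ge1$, and let $K$ be a positive integer with $(\alpha\beta)^K\ge m$. Every class has a list of at most $K$ items such that each item $o$ of the class has a listed item $a$ with $p(a)\ge p(o)/\alpha$ and $d(a)\ge d(o)/\beta$.*

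**Proof:** Repeat the following while items remain. Let $z$ be a remaining item with largest $d$. List the most profitable remaining item $a$ with $d(a)\ge d(z)/\beta$, and remove all items of profit at most $\alpha p(a)$. The item $a$ serves all the removed items.

The item $z'$ of the next round has $p(z')>\alpha p(a)\ge\alpha p(z)$. By the choice of $a$, it also has $d(z')<d(z)/\beta$. Hence $\bar w(z')>\alpha\beta\,\bar w(z)$. As $\bar w$ takes values in $[1/m,1]$, there are at most $K$ rounds. ∎

**Lemma 2.5.3** *For all positive integers $r$ and $s$ there is a deterministic rule of size $r$ and ratio $4m^{1/(2r)}$, and a randomized rule of size $r$ and ratio $3s+4m^{1/(rs)}$.*

**Proof:** Let $o_i$ run over the items of an optimal solution, so that $\sum_i\bar w(o_i)\le2$. Let $b_i$ be the listed item that serves $o_i$ in Lemma 2.5.2.

For the deterministic rule take $\alpha=\beta=m^{1/(2r)}$ and $K=r$, and keep the list. Use $b_i$ to the extent $x_i=p(o_i)/(2\alpha p(b_i))\le1$. This continuous solution has profit $P^*/(2\alpha)$, and its weight is at most

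$$\sum_i\frac{p(o_i)}{2\alpha\, d(b_i)}\le\frac12\sum_i\bar w(o_i)\le1.$$

The continuous knapsack problem on the items $b_i$ has an optimum with at most one fractional item, so its value is at most $2V$. Hence $V\ge P^*/(4\alpha)$.

For the randomized rule take $\alpha=1$, $\beta=m^{1/(rs)}$ and $K=rs$. Each class splits its list into $s$ groups of at most $r$ items, and keeps a uniformly random group independently of the other classes.

For the analysis, put $i$ into a set $Y$ if $b_i$ is kept and an independent coin of probability $p(o_i)/p(b_i)$ succeeds. The events $i\in Y$ are independent and have probabilities $p(o_i)/(s\,p(b_i))$. The weight $W=\sum_{i\in Y}w(b_i)$ satisfies

$$\mathbb EW\le\sum_i\frac{p(o_i)}{s\,d(b_i)}\le\frac{2\beta}s.$$

The items indexed by $Y$ can be split into at most $2W+1$ feasible selections: start from singletons and merge parts until at most one has weight at most $1/2$. Let $W_{-i}$ be $W$ without the term for $i$. Then

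$$V\ge\sum_{i\in Y}\frac{p(b_i)}{2W+1}\ge\sum_{i\in Y}\frac{p(b_i)}{2W_{-i}+3}.$$

Since $W_{-i}$ is independent of the event $i\in Y$, Jensen's inequality gives $\mathbb EV\ge(P^*/s)/(4\beta/s+3)=P^*/(3s+4\beta)$. ∎

## 3 Summary and Analysis of the Rule

Let $\epsilon=2^{-J}$ with $J\ge80$. The main rule treats a nonempty class $N_i$ as follows.

1. Let $X$ be the set of items of weight below $1/m$, and let $q_i$ be the largest profit in $X\cup\{0\}$. Keep $a_X(k\epsilon q_i)$ for $k=1,\dots,1/\epsilon$.
2. Apply Lemma 2.2.1, with $\theta=\sqrt\epsilon$ and $\Lambda=\ln m$, to the items outside $X$ that are not large. Keep the resulting set.
3. Keep the items given by Lemma 2.4.1 with $w_0=1/m$.

**Lemma 3.0.1** *This rule has size $O(1/\epsilon+\ln m/\sqrt\epsilon)$ and gives $V\ge(1-O(\epsilon))P^*$.*

**Proof:** The size bound follows from Lemmas 2.2.1 and 2.4.1, since $\ln(1/\epsilon)/\sqrt\epsilon=O(1/\epsilon)$.

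Consider an optimal solution. Its items in the sets $X$ are covered with deficits $\epsilon q_i$ and span 0, and $\sum_iq_i\le P^*$ as before. Its items treated in step 2 are covered with deficits $\epsilon p(o)$ and span $\epsilon Q\le\epsilon P^*$. By Lemma 2.1.1 these two parts can be replaced at a loss of at most $3\epsilon P^*$. The remaining items are large and have weight at least $1/m$. Lemma 2.4.1 replaces them at a loss of $O(\epsilon)P^*$. ∎

The estimate $P_0$ removes the dependence on $m$.

**Lemma 3.0.2** *There is a deterministic informed rule of size $O(1/\epsilon)$ with $V\ge(1-O(\epsilon))P^*$.*

**Proof:** We modify the three steps.

In step 1, let $X$ consist of the items with $p(o)>6P_0w(o)$. Each has weight below $P^*/(6P_0)\le1/2$. If a selection of such items were infeasible, dropping items one at a time would give a feasible selection of weight above $1/2$. Its profit would exceed $3P_0\ge P^*$, which is impossible. So $\sum_iq_i\le P^*$ still holds.

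In step 2, take the items outside $X$ with $p(o)<3\epsilon P_0$. Group them by the value of $\lceil p(o)/(\epsilon P_0w(o))\rceil\in\{1,\dots,6/\epsilon\}$, and keep a lightest and a heaviest item of each group. For any item $o$ of a group, some convex combination of these two has weight exactly $w(o)$. Its profit is at least $p(o)-\epsilon P_0w(o)$. Over a feasible solution these deficits total at most $\epsilon P^*$, and the spans are at most $3\epsilon P^*$.

The remaining items have $p(o)\ge3\epsilon P_0\ge\epsilon Q$ and $w(o)\ge p(o)/(6P_0)\ge\epsilon/2$. So step 3 can use $w_0=\epsilon/2$, and it then keeps $O(1/\epsilon)$ items. The proof ends as in Lemma 3.0.1. ∎

### 3.1 Lower Bounds

**Lemma 3.1.1** *Let $m\ge2$. A rule of size $r$ and ratio $1+\epsilon$ has $r\ge1/(8\epsilon)$, even if it is randomized and informed.*

**Proof:** Let $N_1$ have items $k=1,\dots,2r$ of weight $k/(2r+1)$ and profit $k$, and announce $P_0=2r$. Some item $k$ is kept with probability at most $1/2$. Let $N_2$ have one item, of weight $1-k/(2r+1)$ and profit $2r$, and leave the other classes empty.

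Then $P^*=2r+k\le4r$, so $P_0$ is valid. If item $k$ is not kept, then $V\le P^*-1$. Hence

$$(1-\epsilon)P^*\le\mathbb EV\le P^*-\tfrac12\le\left(1-\tfrac1{8r}\right)P^*.\qquad∎$$

**Lemma 3.1.2** *Consider a rule of size $r$ and ratio $\rho$ for $m\ge2$ classes.*

*(a) If the rule is deterministic, $\theta>0$ and $\binom{r+2}2e^{2\theta r}\le m$, then $\rho\ge\cosh\theta$.*

*(b) If the rule is randomized, $K\le\sqrt m$ is a positive integer and $\theta=\ln m/(4K)$, then*

$$\frac1\rho\le\frac1{\cosh\theta}+\frac rK\left(1-\frac1{\cosh\theta}\right).$$

**Proof:** In case (a) put $K=r+1$. Define $\nu_0=1$ and $\nu_{k+1}=\lceil e^{2\theta}\nu_k\rceil$. By induction $\nu_k\le(k+1)e^{2\theta k}$. Let $H$ be the class with items $o_0,\dots,o_{K-1}$, where $o_k$ has weight $1/\nu_k$ and profit $1/\sqrt{\nu_k}$.

Consider an instance in which $\nu_k$ classes are copies of $H$ and the others are empty. Taking $o_k$ from each copy shows that $P^*\ge\sqrt{\nu_k}$. For any $l$, with $x=\nu_kw(o_l)$,

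$$p(o_l)=\frac{1+x}{2\sqrt{\nu_k}\,\cosh(\frac12\ln x)}.$$

If $l\ne k$, then $|\frac12\ln x|\ge\theta$, so $p(o_l)\le(1+x)/(2\sqrt{\nu_k}\cosh\theta)$. For $l=k$ the profit exceeds this bound by $(1-1/\cosh\theta)/\sqrt{\nu_k}$. Over a feasible solution, the terms $1+x$ sum to at most $2\nu_k$. So if $Z$ of the copies keep $o_k$, then

$$\frac V{P^*}\le\frac1{\cosh\theta}+\frac Z{\nu_k}\left(1-\frac1{\cosh\theta}\right).\tag{5}$$

(a) When given $H$, each of the $m$ indices discards at least one item. Since $\sum_k\nu_k\le\binom{r+2}2e^{2\theta r}\le m$, some $o_k$ is discarded by at least $\nu_k$ indices. Place the copies at $\nu_k$ of these indices. Then $Z=0$ in (5).

(b) Here $\nu_k\le Ke^{2\theta K}\le m$ for all $k<K$. Let $\pi_{ik}$ be the probability that index $i$ keeps $o_k$ when given $H$. As $\sum_k\pi_{ik}\le r$, some $k$ has $\sum_i\pi_{ik}\le mr/K$. Place the copies at the $\nu_k$ indices with smallest $\pi_{ik}$. Then $\mathbb EZ\le\nu_kr/K$, and we take expectations in (5). ∎

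### 3.2 The Optimal Sizes and Ratios

**Theorem 3.2.1** *Let $m\ge2$ and $0<\epsilon\le1$. The least size of a rule of ratio $1+\epsilon$ is*

$$\Theta\!\left(\frac1\epsilon+\frac{\log m}{\sqrt\epsilon}\right).$$

*For informed rules it is $\Theta(1/\epsilon)$. Both statements hold for deterministic and for randomized rules, with absolute constants.*

**Proof:** For the upper bounds, use Lemmas 3.0.1 and 3.0.2 with a power of two that is smaller than $\epsilon$ by a suitable constant factor.

Lemma 3.1.1 gives $r\ge1/(8\epsilon)$ in all cases. It remains to show that $r\ge\ln m/(32\sqrt\epsilon)$ when the rule is not informed. If $4r>\sqrt m$, then

$$r^2\ge\frac{\sqrt m}{32\epsilon}\ge\frac{\ln^2m}{256\epsilon}.$$

Otherwise apply Lemma 3.1.2(b) with $K=4r$. It gives

$$1+\frac{\theta^2}2\le\cosh\theta\le\frac{3+3\epsilon}{3-\epsilon}\le1+2\epsilon.$$

Hence $\ln m/(16r)=\theta\le2\sqrt\epsilon$. ∎

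**Theorem 3.2.2** *Fix $\rho>1$. As $m\to\infty$, the least size of a deterministic rule of ratio $\rho$ is*

$$\frac{\ln m}{2\operatorname{arccosh}\rho}\pm O_\rho(\log\log m).$$

**Proof:** The upper bound is Lemma 2.5.1. Put $\theta=\operatorname{arccosh}\rho$. A rule of size $r$ and ratio $\rho$ must satisfy $\binom{r+2}2e^{2\theta r}\ge m$, since otherwise Lemma 3.1.2(a) would apply with a larger $\theta$. So $2\theta r\ge\ln m-2\ln(r+2)$. Either $r\ge\ln m/(2\theta)$, or the last term is $O_\rho(\log\log m)$. ∎

**Theorem 3.2.3** *Let $m\ge2$ and $r\ge1$. The best ratio of a deterministic rule of size $r$ lies between $\frac14m^{1/(2r)}$ and $4m^{1/(2r)}$. If $T=(\ln m)/r\ge3$, the best ratio of a randomized rule of size $r$ is $\Theta(T/\log T)$.*

**Proof:** Lemma 2.5.3 gives both upper bounds. For the randomized one take $s=\lceil2T/\ln T\rceil$, so that $m^{1/(rs)}\le\sqrt T$.

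The deterministic lower bound is trivial if $m\le3^r$. Otherwise use $\binom{r+2}2\le3^r$ and apply Lemma 3.1.2(a) with $e^\theta=m^{1/(2r)}/\sqrt3$. This gives $\rho\ge e^\theta/2\ge m^{1/(2r)}/4$.

For the randomized lower bound we may assume $T\ge27$, so that $\ln m/(8\ln T)\ge1$. Take $K=\lceil\ln m/(8\ln T)\rceil$. Then $K\le\ln m/(4\ln T)\le\sqrt m$, and Lemma 3.1.2(b) applies with $\theta\ge\ln T$. It gives $1/\rho\le2/T+8\ln T/T$. ∎

## 4 Conclusion

No rule that keeps a bounded number of items per class, without information about the other classes, preserves the optimum of the 0-1 MCKP within a constant factor. Ratio $1+\epsilon$ takes $\Theta(1/\epsilon+\log m/\sqrt\epsilon)$ items per class. Announcing the single number $P_0$, which Bansal and Venkaiah compute in linear time, reduces this to $\Theta(1/\epsilon)$. For a fixed ratio we found the leading constant for deterministic rules. The corresponding constant for randomized rules remains open.
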